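# Condensation Dynamics: A Sharp Threshold for Convergence of Selection and Learning in Generic Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Populations adapting to a zero-sum game are expected to cycle. For finite-rank games with a fully mixed equilibrium this is a theorem, both for the replicator dynamic and for its regularized generalizations. We show that generic games on continuous trait spaces behave differently. For an open and dense set of smooth payouts, the population condenses onto finitely many types. If the per-capita response to payout tends to zero at high density, however slowly, then the population converges to the Nash equilibrium from every smooth initial condition, without time averaging. This holds even when the surviving types play rock-paper-scissors. The result covers follow-the-regularized-leader with a quadratic regularizer and, given three or more traits, its discretization with a small constant step. Saturation is the exact threshold. Without it, as for the replicator dynamic, global convergence holds if and only if the surviving types contain no competitive cycle. The obstruction is Gromov's non-squeezing theorem, applied in disc game coordinates.

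## 2 Introduction

### 2.1 The Recurrence Paradigm

In a finite zero-sum game, the replicator dynamic orbits a fully mixed equilibrium without approaching it [1, 4]. So do the other follow-the-regularized-leader (FTRL) dynamics [14]. In any finite game, only strict equilibria are asymptotically stable under FTRL [8]. A constant time step makes matters worse, since it drives play away from a fully mixed equilibrium [2].

Lechon-Alonso et al. [13] carry this picture to continuous trait spaces. They expand the payout into disc games and show that, at finite rank, the generalized replicator equation
$$\partial_t\pi(x)=g(\pi(x))\int f(x,x')\pi(x')\,dx'$$
is a Hamiltonian system. It is recurrent whenever it has an interior equilibrium, which requires the origin to lie in the convex hull of the embedded trait space. For the remaining games, they suggest that domination removes some types, after which the survivors cycle, whatever the growth function $g$.

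The remaining games are the generic ones. A fully mixed equilibrium requires a continuum of types to earn exactly the same payout, and this fails on an open and dense set of smooth games. So the basic question is still unanswered: *what do selection and learning do in a typical smooth zero-sum game?*

Existing results do not settle it. FTRL on densities is known to converge in time average [3]. The stability analysis in [5] treats monomorphic populations. Convergence of the current state to a mixed equilibrium has been obtained by adding something to the dynamic: optimism [6], an entropy term in the payout [12], or transport of particles started near the equilibrium [17, 18]. We study the unmodified dynamics.

### 2.2 Game Formalism

Fix $d\ge1$. We treat two settings together.

1. In a **symmetric game**, the trait space is $\Omega=[0,1]^d$.
2. In a **two-role game**, $\Omega$ is the disjoint union of two such cubes.

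The payout $f\in C^\infty(\Omega\times\Omega)$ is skew-symmetric, of any rank. In a two-role game we require $f(x,x')=0$ when $x$ and $x'$ lie in the same cube. Then $f$ encodes an arbitrary smooth two-player zero-sum game on $[0,1]^d\times[0,1]^d$.

A **profile** is a nonnegative measure with mass one on each cube. Convergence of profiles means weak convergence. A function is **flat** if it is constant on each cube. Write
$$F\mu(x)=\int f(x,x')\,d\mu(x'),\qquad f[\sigma,\mu]=\int F\mu\,d\sigma,\qquad \operatorname{gap}(\mu)=\max_{\text{profiles }\sigma}f[\sigma,\mu].$$
A profile $\nu$ is a Nash equilibrium if $\operatorname{gap}(\nu)=0$. One exists by the minimax theorem.

Given an equilibrium, write $F\nu=v-W$, where $v$ is flat and $\min W=0$ on each cube. The **deficit** $W$ vanishes on the support of $\nu$. Since $f[\nu,\nu]=0$, every profile $\sigma$ satisfies
$$f[\nu,\sigma]=\int W\,d\sigma.\tag{1}$$
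In particular, every other equilibrium is supported in $\{W=0\}$.

### 2.3 Objectives

We determine when the population converges in a generic game. The answer depends on whether growth saturates, and on whether the types used at equilibrium compete cyclically.

| | Neutral survivors | Cyclic survivors |
|---|---|---|
| **Saturating growth** | always converges (Theorem 1) | always converges (Theorem 1) |
| **Non-saturating growth**, including the replicator dynamic | always converges (Theorem 2) | fails for a dense set of initial conditions (Theorem 2) |

Theorems 3 and 4 extend the first row to the variable population size used in [13] and to discrete time. To our knowledge, these are the first results giving global convergence of unmodified FTRL or replicator dynamics to mixed equilibria on open sets of zero-sum games.

The mechanism is condensation. Selection concentrates the population into ever narrower peaks. If growth saturates, the mass of a tall peak responds less and less to payout. We construct an energy that grows more slowly than this stiffness, so the oscillation in the masses dies out.

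Several ingredients are borrowed. The disc game expansion and its Hamiltonian come from [13]. Our energy is a Fenchel coupling in the sense of [15], taken against a moving reference population. Its split into masses and positions parallels [17], and damping by curvature appears for particle methods in [18]. Applying non-squeezing through finite-dimensional truncations is an idea of Kuksin [11].

## 3 Generic Games

### 3.1 Regularity

Call a coordinate of a point *free* if it lies in $(0,1)$, and *pinned* otherwise. Let $\nabla_T$ denote the gradient in the free coordinates.

> **Definition: [Regular Game]** A game is **regular** if:
>
> R1. It has a unique equilibrium, of the form $\nu=\sum_{i=1}^k\nu_i\delta_{x_i}$ with all $\nu_i>0$.
>
> R2. The deficit $W$ vanishes only at the **survivors** $x_1,\dots,x_k$.
>
> R3. At each survivor, $\nabla_T^2W$ is positive definite, and the inward derivative of $W$ along each pinned coordinate is positive.

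These are the non-degeneracy assumptions of Wang and Chizat [17], with boundaries allowed. Let $V$ be the space of signed measures on the survivors that have mass zero on each cube.

> **Lemma 1: [Rigidity]** In a regular game, suppose that $\alpha\in V$, that $F\alpha$ agrees with a flat function at the survivors, and that $\nabla_TF\alpha(x_i)=0$ for all $i$. Then $\alpha=0$.

**Proof:** Let $v'$ be the flat function. Taylor's theorem, R2 and R3 give $|F\alpha-v'|\le CW$. So, for small $\lambda$, the profile $\nu+\lambda\alpha$ is supported on maximizers of $F(\nu+\lambda\alpha)$ in each cube. It is therefore an equilibrium, and R1 forces $\alpha=0$. $\square$

> **Lemma 2: [Generic Games are Regular]** In either setting, the regular games are open and dense in the $C^\infty$ topology.

**Proof Outline:** Openness follows from Lemma 1. For density, approximate by a polynomial game, which has a finitely supported equilibrium [7], and apply a standard transversality argument. See Appendix Section 6.1. For generic uniqueness among continuous payouts, see [10]. $\square$

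### 3.2 Neutral and Cyclic Survivors

> **Definition: [Neutral and Cyclic]** A regular game is **neutral** if $f[\beta,\beta']=0$ for all $\beta,\beta'\in V$. Otherwise it is **cyclic**.

A symmetric game is neutral exactly when all survivors tie. Neutrality is automatic for a symmetric game with $k\le2$, and for a two-role game in which one role plays a pure strategy.

For examples, rescale the trait interval to $[-2,2]$ and take
$$f(x,x')=r(x')-r(x)+(x^2-\lambda)x'-x(x'^2-\lambda).$$

1. If $r=(x^2-1)^2$ and $\lambda=1$, then $\nu$ is uniform on $\{-1,1\}$ and the game is neutral.
2. If $r=x^2(x^2-1)^2$ and $\lambda=2/3$, then $\nu$ is uniform on $\{-1,0,1\}$. The survivors play rock-paper-scissors, since $f(1,0)=f(0,-1)=f(-1,1)=2/3$.

In both examples $W=r$ and the game is regular. By the proof of Lemma 2, both descriptions persist under small perturbations of $f$.

## 4 Learning in a Generic Game

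### 4.1 The Dynamic

A **response function** is a nonconstant, nondecreasing, convex and log-concave function $\phi:\mathbb R\to[0,\infty)$. Let $\Phi(a)=\int_{-\infty}^a\phi$. Each type carries a score $w_t(x)$, starting from any $w_0\in C^\infty(\Omega)$, and
$$\partial_tw=F\pi,\qquad \pi=\phi(u),\qquad u=w-\Lambda,\tag{2}$$
where $\Lambda$ is the unique flat function that makes the density $\pi$ a profile. This is FTRL with regularizer $\int\Phi^*(\pi)\,dx$ and a constant learning rate.

The choice $\phi(u)=e^u$ gives the replicator dynamic, and $\phi(u)=\max(u,0)$ gives the quadratic regularizer. More generally, let $g$ be an increasing growth function with $g(\pi)/\pi$ bounded and nonincreasing. The solution of $\phi'=g(\phi)$ with $\phi(0)=1$ is a response function, and (2) becomes
$$\partial_t\pi=g(\pi)(F\pi-\dot\Lambda).$$
This is the generalized replicator dynamic at fixed population size.

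> **Definition: [Saturation]** Let $\ell=\lim_{a\to\infty}a^{-1}\log\phi(a)$. The dynamic is **saturating** if $\ell=0$.

In terms of the growth function, $\ell=\lim_{\pi\to\infty}g(\pi)/\pi$. The example $g(\pi)=\pi/(1+\pi)$ of [13] saturates, as does the quadratic regularizer. The replicator dynamic has $\ell=1$.

By monotonicity, $w\mapsto\Lambda$ is 1-Lipschitz in the supremum norm. So (2) is a locally Lipschitz equation in $C(\Omega)$ with a bounded right-hand side, and has unique global solutions. Define
$$\mathcal H(w)=\int\Phi(w-\Lambda)\,dx+\int\Lambda\,d\nu .$$
The last term is the sum of the values of $\Lambda$. Convexity of $\Phi$ gives
$$\int\pi\,(w'-w)\,dx\le\mathcal H(w')-\mathcal H(w)\le\int\pi'\,(w'-w)\,dx,$$
so $\mathcal H$ has gradient $\pi$. Since $f[\pi,\pi]=0$, it is conserved. By the definition of $\mathcal H$ and (1),
$$\int\Phi(u_t)\,dx-\int u_t\,d\nu=\mathcal H(w_t)-\int w_t\,d\nu,\qquad \frac{d}{dt}\int w_t\,d\nu=\int W\pi_t\,dx.\tag{3}$$

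From now on the game is regular. The positive constants $c,C,t_0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $f$, $\phi$ and a bound for $\|w_0\|_{C^6}$.

### 4.2 Condensation

#### 4.2.1 Model Peaks

Suppose that $x_i$ has $n_i$ free coordinates. On $\mathbb R^{n_i}\times[0,\infty)^{d-n_i}$, put
$$\rho(\xi)=\sum_{j\le n_i}\xi_j^2+\sum_{j>n_i}\xi_j,\qquad \kappa_i=d-\frac{n_i}2\in[d/2,\,d].$$
Let $J_i$ be $\det(\tfrac12\nabla_T^2W(x_i))^{-1/2}$ divided by the product of the inward derivatives in R3. Define
$$\psi_i(a)=J_i\int\phi(a-\rho)\,d\xi,\qquad \Psi_i(a)=J_i\int\Phi(a-\rho)\,d\xi,$$
so that $\Psi_i'=\psi_i$. Rescaling $\xi$ gives the first two identities below. Differentiating the second in $t$ gives the third.
$$\begin{aligned}
J_i\int\phi(a-t\rho)\,d\xi&=t^{-\kappa_i}\psi_i(a),\\
J_i\int\Phi(a-t\rho)\,d\xi&=t^{-\kappa_i}\Psi_i(a),\\
J_i\int\rho\,\phi(a-t\rho)\,d\xi&=\kappa_it^{-\kappa_i-1}\Psi_i(a).
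\end{aligned}\tag{4}$$

The **reference height** $a_i(t)$ gives a model peak its equilibrium mass. The **stiffness** $s_i(t)$ measures the change in height needed to alter that mass:
$$t^{-\kappa_i}\psi_i(a_i)=\nu_i,\qquad s_i=\frac{\psi_i(a_i)}{\psi_i'(a_i)},\qquad s=\min_is_i.$$
Finally, define $L(t)>0$, $\epsilon(t)$ and $\gamma$ by
$$\phi(L)L^d=t^d,\qquad \epsilon=L/t,\qquad \gamma=\frac1{2(d+1)(d+2)}.$$

> **Lemma 3: [Peak Scales]** Each $\psi_i$ is $C^1$, convex and log-concave. For $t\ge t_0$:
>
> (a) $c\log t\le L\le Ct^{d/(d+1)}$, $\ s_i\le2a_i\le CL$, and $a_i\le Cs_i\log t$.
>
> (b) $s_i$ is nondecreasing and tends to $1/\ell\in(0,\infty]$.
>
> (c) $\dot a_i=\kappa_is_i/t$ is locally Lipschitz, and $|\dot a_i|+t|\ddot a_i|\le C\epsilon$ almost everywhere.
>
> (d) $t\epsilon^2\le Ct^{-2\gamma}s$.

**Proof Outline:** Log-concavity follows from Prékopa's theorem. The estimates follow by comparing $\psi_i$ with $\phi$. Part (d) lets us control the errors from the stiffest peak by the stiffness of the softest. See Appendix Section 6.2. $\square$

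#### 4.2.2 The Population Near the Survivors

Partition $\Omega$ into Borel sets $B_i$, where $B_i$ is a neighborhood of $x_i$ inside its cube. Put
$$p_i=\int_{B_i}\pi_t\,dx,\qquad \bar\pi_t=\frac1t\int_0^t\pi_\tau\,d\tau,\qquad \alpha_i=\frac1t\int_0^t(p_i-\nu_i)\,d\tau,$$
and regard $\alpha$ as an element of $V$. Integrating (2) gives
$$u_t=(\text{flat function})-t(W+\eta_t),\qquad \eta_t=-w_0/t-F(\bar\pi_t-\nu).\tag{5}$$
We measure errors by
$$\omega=\epsilon+|\alpha|+\|\eta_t\|_{C^6}.$$
Let $b_i=\sup_{B_i}u_t$ be the actual height of peak $i$, and set
$$q_i=t^{-\kappa_i}\psi_i(b_i),\qquad H_i=t^{-\kappa_i}\Psi_i(b_i),\qquad H_i^*=t^{-\kappa_i}\Psi_i(a_i).$$

> **Lemma 4: [Condensation]** As $t\to\infty$, $\bar\pi_t\to\nu$ and $\omega\to0$. For $t\ge t_0$:
>
> (a) $u_t\le CL$ everywhere, and $u_t(x_i)\ge-CL$.
>
> (b) The height $b_i$ is attained at a unique point $z_i$, in the same open face as $x_i$. Moreover $|z_i-x_i|\le C\omega$, and $b_i-u_t(x_i)\asymp t|z_i-x_i|^2\asymp tW(z_i)$.
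>
> (c) $\int\chi\pi_t\,dx=\sum_ip_i\chi(z_i)+O(\epsilon\|\chi\|_{C^2})$ for every $\chi\in C^2(\Omega)$.
>
> (d) $p_i=q_i+O(\omega)$, and $\int\Phi(u_t)\,dx=\sum_iH_i+O(L\omega)$.
>
> (e) $\int W\pi_t\,dx=\sum_ip_iW(z_i)+t^{-1}\sum_i\kappa_iH_i+O(\epsilon\omega)$.

**Proof Outline:** The mass constraint bounds the scores, which forces the time average to converge. Then $W+\eta_t$ has non-degenerate minima, and a change of variables turns each peak into a model peak. See Appendix Section 6.3. $\square$

### 4.3 An Energy for the Peaks

Let $Q_i(b)=t^{-\kappa_i}\psi_i(b)$. Define $K=K_{\rm mass}+K_{\rm shift}$, where
$$K_{\rm mass}=\sum_i\int_{a_i}^{b_i}(Q_i(b)-\nu_i)\,db,\qquad K_{\rm shift}=\sum_i\nu_i\,(b_i-u_t(x_i)).$$
Both parts are nonnegative. Writing $\zeta=\max_i|z_i-x_i|$, we have
$$K_{\rm mass}\ge\frac14\sum_is_i\min\{1,(Q_i(b_i)-\nu_i)^2\},\qquad K_{\rm shift}\asymp t\zeta^2.\tag{6}$$
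The second estimate is Lemma 4(b). For the first, convexity gives $Q_i'\le\nu_i/s_i$ to the left of $a_i$, and log-concavity gives $Q_i'\le Q_i/s_i$ to the right. So $s_iQ_i'/2\le1$ wherever $Q_i\le\nu_i+1$. Insert this factor in the integral and integrate over that range.

> **Lemma 5: [Energy Inequality]** For $t\ge t_0$ we have $K\le Cs$ and $\omega\le C\sqrt{s/t}$. For $t_0\le t_1\le t_2$,
> $$K(t_2)+\int_{t_1}^{t_2}\sum_ip_iW(z_i)\,dt\le K(t_1)+Ct_1^{-\gamma}s(t_2).\tag{7}$$

**Proof:** Let $K^*(t)=s(t)+\sup_{[t_0,t]}K$. This function is nondecreasing.

*Step 1: The energy controls the errors.* Apply Lemma 4(c) to $f(x,\cdot)$ and its derivatives in $x$. By Lemma 3(d) and (6), for $t_0\le\tau\le t$,
$$\Big\|F\pi_\tau-\sum_ip_i(\tau)f(\cdot,x_i)\Big\|_{C^6}\le C(\epsilon(\tau)+\zeta(\tau))\le C\sqrt{K^*(t)/\tau}.$$
Average over $\tau\in[0,t]$. The interval $[0,t_0]$ and the initial score contribute $O(1/t)$, so
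$$\|\eta_t+F\alpha\|_{C^6}\le C\sqrt{K^*/t}.$$
By (5) and Lemma 4(a), the values $\eta_t(x_i)$ within one cube differ by $O(\epsilon)$. Since $\nabla_TW(x_i)=0$ and $\nabla_T(W+\eta_t)(z_i)=0$, we also have $\nabla_T\eta_t(x_i)=O(\zeta)$.

The same differences and gradients of $F\alpha$ are therefore $O(\sqrt{K^*/t})$. By Lemma 1, they define an injective linear map on the finite-dimensional space $V$. So $|\alpha|\le C\sqrt{K^*/t}$. Using Lemma 3(d) again,
$$\omega\le C\sqrt{K^*/t},\qquad L\omega\le C\sqrt{t\epsilon^2K^*}\le Ct^{-\gamma}K^*.\tag{8}$$

*Step 2: A differential inequality.* Expanding the definition gives
$$K=\sum_i\big(H_i-H_i^*+\nu_ia_i-\nu_iu_t(x_i)\big).$$
So, by Lemma 4(d), $K=\tilde K+O(L\omega)$, where
$$\tilde K=\int\Phi(u_t)\,dx-\int u_t\,d\nu+\sum_i(\nu_ia_i-H_i^*).$$
The derivative of $\nu_ia_i-H_i^*$ is $\kappa_iH_i^*/t$. By (3) and Lemma 4(e),
$$\frac{d\tilde K}{dt}=-\sum_ip_iW(z_i)-\frac1t\sum_i\kappa_i(H_i-H_i^*)+O(\epsilon\omega).$$
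Log-concavity implies that $\psi_i-s_i\psi_i'$ is nonpositive to the left of $a_i$ and nonnegative to the right. Integrating from $a_i$ to $b_i$ yields
$$H_i-H_i^*\ge s_i\,t^{-\kappa_i}\big(\psi_i(b_i)-\psi_i(a_i)\big).\tag{9}$$
The right-hand side equals $s_i(q_i-\nu_i)$. Since $\kappa_is_i/t=\dot a_i=O(\epsilon)$ and $q_i=p_i+O(\omega)$,
$$\frac{d\tilde K}{dt}+\sum_ip_iW(z_i)\le-\sum_i\dot a_i(p_i-\nu_i)+C\epsilon\omega.\tag{10}$$

*Step 3: The linear term averages out.* We have $p_i-\nu_i=\frac d{dt}(t\alpha_i)$. Integrate by parts in (10). By Lemma 3(c), the boundary terms $\dot a_it\alpha_i$ are $O(L\omega)$. The new integrand $\ddot a_it\alpha_i$ is $O(\epsilon\omega)$, and $\epsilon\omega=L\omega/t$. Then (8) gives (7), with $K^*(t_2)$ in place of $s(t_2)$.

Choose $T_1$ so that $CT_1^{-\gamma}\le1/2$ in that inequality. By Lemma 4(a), $K\le C$ on $[t_0,T_1]$. Taking $t_1=T_1$ gives $K^*\le s+C+\frac12K^*$, hence $K^*\le Cs$. All three claims follow. $\square$

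### 4.4 Dynamical Characterization

#### 4.4.1 Saturating Dynamics

> **Theorem 1: [Saturation Implies Convergence]** Let the game be regular and the dynamic (2) saturating. Then $\pi_t\to\nu$ for every smooth initial score. For all $t_0\le t_1\le t$,
> $$\operatorname{gap}(\pi_t)+\max_i|p_i(t)-\nu_i|\le C\left(\frac{s(t_1)}{s(t)}+t_1^{-\gamma}\right)^{1/2}.$$
> If $\phi$ grows at most polynomially, then the left-hand side is $O(t^{-c})$ for some $c>0$.

**Proof:** Lemma 5 gives $K(t)\le Cs(t_1)+Ct_1^{-\gamma}s(t)$, and $\omega\le C\sqrt\epsilon\le Ct^{-\gamma/2}$. The bound on the masses follows from (6) and Lemma 4(d). By Lemma 4(b) and (c),
$$\Big|\int\chi\pi_t\,dx-\int\chi\,d\nu\Big|\le C\|\chi\|_{C^2}\big(\max_i|p_i-\nu_i|+\omega\big).$$
Taking $\chi=f(x,\cdot)$ bounds the gap. Saturation gives $s(t)\to\infty$ by Lemma 3(b). Letting $t\to\infty$, then $t_1\to\infty$, proves convergence.

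If $\phi$ grows at most polynomially, so does $\psi_i$. Then $a_i$ grows at least like a power of $t$. By Lemma 3(a), $s(t)\ge t^{2c'}$ for some $c'\in(0,1/2)$ and all large $t$. Take $t_1=t^{c'}$ and use $s(t_1)\le Ct_1$. $\square$

**Remark:** Theorem 1 is consistent with the recurrence theorems. A regular game has no fully mixed equilibrium, so the recurrence results of [13] do not apply to it. The theorems for finite games apply to any fixed grid of traits, but a grid stops the peaks from narrowing. $\square$

#### 4.4.2 Non-Saturating Dynamics

We will use Gromov's non-squeezing theorem [9]: *if a symplectomorphism of $\mathbb R^{2n}$ maps a ball of radius $R$ into the cylinder $\{\theta_1^2+\theta_2^2\le R'^2\}$, where $\theta_1,\theta_2$ are a conjugate pair of standard coordinates, then $R'\ge R$.*

> **Theorem 2: [The Threshold is Sharp]** Let the game be regular and suppose that $\ell>0$, as for the replicator dynamic.
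>
> 1. If the game is neutral, then $\pi_t\to\nu$ for every smooth initial score.
> 2. If the game is cyclic, then the initial scores for which $\pi_t$ does not converge are dense in $C^\infty(\Omega)$.

**Proof:** Now $s\le1/\ell$. By Lemma 5, $K$ is bounded, $\omega\le Ct^{-1/2}$, and
$$K(t_2)\le K(t_1)+Ct_1^{-\gamma}\qquad(t_2\ge t_1\ge t_0).\tag{11}$$
Hence $K$ has a limit $K_\infty$.

Put $\Delta_i=b_i-a_i$. Since $\psi_i'\ge\ell\psi_i$ and $Q_i$ is nondecreasing,
$$\sum_i\nu_i\Big(\frac{e^{\ell\Delta_i}-1}{\ell}-\Delta_i\Big)\le K_{\rm mass}\le\sum_i\Delta_i(q_i-\nu_i).\tag{12}$$
So each $\Delta_i$ is bounded. The ratio $\psi_i'/\psi_i$ is bounded near $+\infty$, so $q_i$ and $p_i$ are eventually bounded away from zero. Then (7) and Lemma 4(b) give $\int^\infty K_{\rm shift}\,dt/t<\infty$. It follows that
$$\frac1T\int_T^{2T}K_{\rm shift}\,dt\to0.\tag{13}$$
By (6), (12) and (13), $\pi_t\to\nu$ if and only if $K_\infty=0$. No other limit is possible, since $\bar\pi_t\to\nu$.

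*The neutral case.* Let
$$Z=t\sum_i\alpha_i(u_t(x_i)-a_i).$$
Then $Z=O(\sqrt t)$. Elements of $V$ annihilate flat functions, so we may exchange $u$ and $w$ when differentiating:
$$\dot Z=\sum_i(p_i-\nu_i)(u_t(x_i)-a_i)+t\Big(f[\alpha,\pi_t]-\sum_i\alpha_i\dot a_i\Big).$$
By (12), the first sum is at least $K_{\rm mass}-CK_{\rm shift}-C\omega$.

Neutrality and $f[\alpha,\nu]=0$ give $f[\alpha,\sum_ip_i\delta_{x_i}]=0$. By Lemma 4(c), the second term in $\dot Z$ is therefore bounded in absolute value by
$$Ct|\alpha|(\zeta+\epsilon)\le C\big(\sqrt{K_{\rm shift}}+t^{-\gamma}\big).$$
Average over $[T,2T]$ and apply (13). The average of $K_{\rm mass}$ tends to zero, so $K_\infty=0$.

*The cyclic case.* Suppose that all scores in a $C^\infty$ neighborhood of some $w_0$ lead to convergence.

Place $\Omega$ inside a torus, extend $f$ to a smooth skew-symmetric function, and expand it in the real Fourier basis. Splitting each coefficient between its two factors gives a disc game expansion
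$$f(x,x')=\sum_{j\ge1}\big(y_{2j-1}(x)y_{2j}(x')-y_{2j}(x)y_{2j-1}(x')\big),$$
with $\sum_j\|y_j\|_{C^m}<\infty$ for every $m$. The functions $y_j$ need not be independent. The set
$$\mathcal B=\{w_0+\theta\cdot y:\ \textstyle\sum_j\theta_j^2\le R^2\}$$
is compact in $C^6$. For small $R>0$ it lies in the given neighborhood.

At each fixed time, $K$ is a continuous function of the initial score. At each point of $\mathcal B$, the right-hand side of (11) can be made arbitrarily small by choosing $t_1$ large. By compactness, $K\to0$ uniformly on $\mathcal B$. By (12) and the definition of $K_{\rm shift}$, also $u_t(x_i)-a_i(t)\to0$ uniformly.

Choose $\beta,\beta'\in V$ with $f[\beta,\beta']=1$. The reference heights do not depend on the initial score. So there is a time $T$ at which the pair
$$\Big(\int w_T\,d\beta,\ \int w_T\,d\beta'\Big)\tag{14}$$
lies in a single disc of radius $R/4$, for all initial scores in $\mathcal B$.

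Now truncate to the first $n$ disc games. Write $f_n(x,x')=y(x)^\intercal Uy(x')$, where $U$ is the standard symplectic matrix on $\mathbb R^{2n}$. Solutions of (2) for $f_n$ are given by $w=w_0+\theta\cdot y$, with
$$\dot\theta=U\nabla_\theta\mathcal H(w_0+\theta\cdot y).$$
For large $n$, Grönwall's inequality on $[0,T]$ shows that (14) lies in a disc of radius $R/3$ whenever $|\theta(0)|\le R$. The Hamiltonian has a bounded, locally Lipschitz gradient. Mollifying it gives a smooth symplectic time-$T$ map with the same property for radius $R/2$.

The two entries of (14) are affine functions of $\theta(T)$. Their Poisson bracket is $f_n[\beta,\beta']$, which tends to 1. After division by $\sqrt{f_n[\beta,\beta']}$, they form a conjugate pair in an affine symplectic coordinate system. For large $n$, a ball of radius $R$ has thus been mapped into a cylinder of smaller radius. This contradicts Gromov's theorem. $\square$

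**Remark:** Saturating dynamics are Hamiltonian too. They escape the obstruction because the stiffness diverges, so the masses can converge without the score differences settling. Part 1 also shows that the replicator dynamic itself has a globally attracting mixed equilibrium on an open set of zero-sum games, namely near the first example in Section 3.2. $\square$

### 4.5 Generalization

#### 4.5.1 Variable Population Size

The generalized replicator equation of [13] has no normalizing term, so the total population $P=\int\pi\,dx$ can change.

> **Theorem 3: [Convergence Without Normalization]** Let the game be symmetric and regular, and let $\phi$ be saturating. Suppose that $\partial_\tau u=F\pi$ and $\pi=\phi(u)$, with $u_0$ smooth and $P(0)>0$. Then $\pi_\tau/P(\tau)\to\nu$ and $P(\tau)\to0$.

**Proof Outline:** Rescale time by $P$. Choose the size of the reference population so that its Hamiltonian equals the conserved value. Inequality (10) survives this change. See Appendix Section 6.4. $\square$

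#### 4.5.2 Discrete Time

For the quadratic regularizer, $\pi$ is the $L^2$ projection of the score onto the profiles. The Euler discretization of (2) is then simultaneous gradient ascent with lazy projection.

> **Theorem 4: [Convergence With a Constant Step]** Let $d\ge3$ and $\phi(u)=\max(u,0)$. For every regular game there is an $h_0>0$ with the following property. For each step size $h\in(0,h_0]$ and each smooth initial score, the iteration $w^{(n+1)}=w^{(n)}+hF\pi^{(n)}$ satisfies $\pi^{(n)}\to\nu$.

**Proof Outline:** The energy added by one step is bounded by a multiple of the volume of the population's support. When $d\ge3$, the total added energy grows more slowly than the stiffness. See Appendix Section 6.5. $\square$

## 5 Conclusions

For generic smooth zero-sum games, and for the dynamics of Section 4.1, global convergence holds if and only if growth saturates or the survivors are neutral. Conservation of a Hamiltonian therefore need not produce recurrence of the population. The form of density dependence, which does not affect recurrence around a fully mixed equilibrium, decides the outcome in a generic cyclic game.

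Some questions remain. Theorem 2 proves non-convergence for a dense set of initial scores, and we do not prove an almost-everywhere version. We have not treated degenerate equilibria, roles with different numbers of traits, or constant steps when $d\le2$.

## 6 Appendix

### 6.1 Proof of Lemma 2

*Openness.* Let $f^n\to f$ with $f$ regular, and let $\nu^n$ be any equilibrium of $f^n$. By uniqueness, $\nu^n\to\nu$, so the deficits satisfy $W^n\to W$ in $C^2$.

Fix a small neighborhood of each $x_i$. For large $n$, $W^n$ is positive outside these neighborhoods and has a unique minimizer $x_i^n$ in each. This minimizer lies in the same open face as $x_i$, tends to $x_i$, and satisfies R3. Since $\nu^n$ charges every neighborhood, its support is $\{x_i^n\}$ and R2 holds.

Suppose that infinitely many $f^n$ have a second equilibrium. By (1), it is supported on the $x_i^n$. It eventually charges all of them, since it also tends to $\nu$. The normalized differences of the two equilibria then satisfy the hypotheses of Lemma 1 for $f^n$. A subsequential limit is a nonzero element of $V$ satisfying them for $f$, which is impossible.

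*Density.* By approximation, we may assume that $f$ is polynomial on each product of cubes. Let $m$ be the dimension of the range of $F$. Let $\mathcal P$ be a finite-dimensional space of functions, polynomial on each cube, that can interpolate arbitrary 2-jets at any $m+3$ distinct points.

For $r\in\mathcal P$, put $f_r(x,x')=f(x,x')+r(x)-r(x')$. In a two-role game, make this change only when $x$ and $x'$ lie in different cubes. For every profile $\mu$, the function $F_r\mu-F\mu-r$ is flat.

Take an equilibrium $\mu$ of $f_r$. By Carathéodory's theorem, some profile with at most $m+2$ atoms, all in the support of $\mu$, has the same image under $F$. This profile is again an equilibrium.

Fix $k\le m+3$ and choose an open face for each of $k$ points, using every cube. Let $\mathcal M$ be the manifold of tuples consisting of distinct points $x_i$ in these faces, real weights $\nu_i$ summing to one on each cube, and a flat function $v$. Put
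$$W=v-r-\sum_j\nu_jf(\cdot,x_j),$$
and let $\mathcal S\subset\mathcal M\times\mathcal P$ be defined by $W(x_i)=0$ and $\nabla_TW(x_i)=0$ for all $i$.

The number of equations equals $\dim\mathcal M$. By interpolation, $\mathcal S$ is an affine bundle over $\mathcal M$ of total dimension $\dim\mathcal P$. Call a point of $\mathcal S$ degenerate if a weight, a pinned derivative of $W$ at some $x_i$, or some $\det\nabla_T^2W(x_i)$ vanishes. By interpolation and Fubini's theorem, the degenerate points form a null set. Their projection to $\mathcal P$ is therefore null. By Sard's theorem, almost every $r$ is a regular value of the projection with no degenerate preimage, for all of the finitely many choices of $k$ and faces.

For such an $r$, take an equilibrium with at most $m+2$ atoms. It defines a non-degenerate point of $\mathcal S$, so R3 holds. A further zero of $W$ could be appended with weight zero, so R2 holds. A second equilibrium would be supported on the same atoms by (1). The segment joining the two would give a curve of preimages of $r$, whereas these preimages are isolated. So R1 holds. Since $r$ can be arbitrarily small, the regular games are dense. $\square$

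### 6.2 Proof of Lemma 3

Convexity and log-concavity give $ca\le\phi(a)\le e^{Ca}$ for large $a$. They also give $\phi(a)+\Phi(a)\le Ce^{ca}$ for $a\le0$. The bounds on $L$ follow, and all model integrals converge.

The function $\psi_i$ is convex because $\phi$ is. It is differentiable by dominated convergence, since $\phi$ is differentiable off a countable set and the level sets of $\rho$ are null. Hence it is $C^1$. It tends to zero at $-\infty$, so $\psi_i'>0$ wherever $\psi_i>0$.

Prékopa's theorem [16] states that integrating a log-concave function over some of its variables produces a log-concave function. The integrand $\phi(a-\rho(\xi))$ is log-concave in $(a,\xi)$ on a convex domain. So $\psi_i$ is log-concave.

For large $a$ and any $a'<a$,
$$c(a-a')^{\kappa_i}\phi(a')\le\psi_i(a)\le Ca^{\kappa_i}\phi(a).\tag{15}$$
For the lower bound, restrict the integral to $\rho\le a-a'$. For the upper bound, split it at $\rho=2a$.

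Taking $a'=a-1$ shows that $a^{-1}\log\psi_i(a)\to\ell$. So $\psi_i'/\psi_i$ decreases to $\ell$. Since $a_i$ increases to infinity, (b) follows.

If $a_i>L$, take $a'=L$ in (15). Since $\phi(L)=\epsilon^{-d}\ge\epsilon^{-\kappa_i}$, we obtain $a_i-L\le Ct\epsilon=CL$. Convexity gives $\psi_i'(a)\ge(\psi_i(a)-\psi_i(0))/a$, so $s_i\le2a_i$ for large $t$. Differentiating the definition of $a_i$ gives $\dot a_i=\kappa_is_i/t$. Integrating, with $s_i$ nondecreasing, gives $a_i\le Cs_i\log t$. This proves (a).

The function $s_it^{-\kappa_i}=\nu_i/\psi_i'(a_i)$ is nonincreasing. So $s_i$ is locally Lipschitz with $0\le\dot s_i\le\kappa_is_i/t$. This proves (c).

For (d), we claim that
$$t\epsilon^2\le Ca_i\,\epsilon^{2/(d+2)}.$$
If $a_i\ge L$, this follows from $t\epsilon^2=L\epsilon$. Otherwise, convexity gives
$$\phi(a_i)\le\phi(0)+\frac{a_i}L\phi(L)\le C\frac{a_i}L\phi(L).$$
Using (15) and $\kappa_i\ge d/2$,
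$$c\le\Big(\frac{a_i}t\Big)^{\kappa_i}\phi(a_i)\le C\Big(\frac{a_i}t\Big)^{d/2+1}\epsilon^{-d-1}.\tag{16}$$
Thus $a_i/t\ge c\,\epsilon^{2-2/(d+2)}$, which proves the claim. By (a), $t\epsilon^2\le Cs_i\,t^{-4\gamma}\log t$ for every $i$, and (d) follows. $\square$

### 6.3 Proof of Lemma 4

*Step 1: Scores and averages.* We have $|\nabla u_t|\le Ct$ for $t\ge1$. Suppose that $\max u_t\ge(M+1)L$, with $M$ fixed and $t$ large. Then $u_t\ge L$ on a set of volume at least $c(M\epsilon)^d$. That set carries mass at least $cM^d$, which is impossible for large $M$. So $u_t\le CL$. Since $\Phi(a)\le\Phi(0)+\max(a,0)\phi(a)$, we also have $\int\Phi(u_t)\,dx\le CL$.

Because $\Phi\ge0$, the values of $\Lambda$ sum to at most $\mathcal H(w_t)$. Together with (3), this gives
$$t\operatorname{gap}(\bar\pi_t)\le CL+\mathcal H(w_t),\qquad \int u_t\,d\nu\ge\int w_0\,d\nu-\mathcal H(w_t).\tag{17}$$
The rest of the proof needs only $\mathcal H(w_t)\le CL$, which holds by conservation. The second inequality in (17) completes (a). The first gives $\operatorname{gap}(\bar\pi_t)\le C\epsilon$. By compactness and R1, $\bar\pi_t\to\nu$, uniformly over the allowed initial scores. Hence $\omega\to0$ uniformly.

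*Step 2: Coordinates at a peak.* This step needs only that $\|\eta_t\|_{C^6}$ be below a threshold depending on $f$. Let $G=W+\eta_t$. By R2 and R3, $G$ has a unique minimizer $z_i$ on $B_i$. It lies in the face of $x_i$, within $C\|\eta_t\|_{C^6}$ of $x_i$. Both $G$ and $W$ are uniformly convex along that face near $x_i$. This proves (b).

Near $x_i$, write $x=(x_T,x_N)$, where $x_T$ lists the free coordinates and $x_N\ge0$ lists the inward displacements of the pinned coordinates. Taylor's formula gives
$$G(x)-G(z_i)=(x_T-z_{i,T})^\intercal M(x_T)(x_T-z_{i,T})+\sum_jx_{N,j}G_j(x).$$
On a fixed neighborhood, the matrix $M$ and the functions $G_j$ are uniformly positive and bounded in $C^4$. Put
$$\xi=\big(M(x_T)^{1/2}(x_T-z_{i,T}),\ (x_{N,j}G_j(x))_j\big).$$
By the inverse function theorem, this maps a neighborhood of $z_i$ in $\Omega$ onto the model region $\{\rho<\rho_0\}$, for a fixed $\rho_0>0$. The inverse is bounded in $C^3$, and its Jacobian $J$ satisfies $J(0)=J_i+O(\omega)$. In these coordinates $u_t=b_i-t\rho$. On the rest of $B_i$, $u_t\le b_i-ct$.

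*Step 3: Integration.* Recall that $b_i\le CL$, that $L\ge c\log t$, and that $\phi$ and $\Phi$ decay exponentially at $-\infty$. So, for a large constant $C_1$, the complement of $D=\{\rho\le C_1\epsilon\}$ contributes $O(t^{-4})$ to each integral below. This holds both on $B_i$ and in the model space.

Average a $C^2$ function $\chi$ over the reflection that negates the free coordinates of $\xi$. On $D$, the result is $\chi(0)+O(\epsilon\|\chi\|_{C^2})$. Apply this to $\chi J$ and to $J$. For any nonnegative function $A$ of $\rho$,
$$\int_D\chi AJ\,d\xi=\big(\chi(0)+O(\epsilon\|\chi\|_{C^2})\big)\int_DAJ\,d\xi,\qquad \int_DAJ\,d\xi=(1+O(\omega))\,J_i\int_DA\,d\xi .$$
The first identity proves (c). On $D$ we also have $W=W(z_i)+\rho-(\eta_t-\eta_t(z_i))$. Combining both identities with (4) gives
$$\begin{aligned}
\int_{B_i}\pi_t&=(1+O(\omega))\,t^{-\kappa_i}\psi_i(b_i)+O(t^{-4}),\\
\int_{B_i}\Phi(u_t)&=(1+O(\omega))H_i+O(t^{-4}),\\
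\int_{B_i}W\pi_t&=\big(W(z_i)+O(\epsilon\omega)\big)\int_{B_i}\pi_t+(1+O(\omega))\frac{\kappa_iH_i}t+O(t^{-4}).
\end{aligned}\tag{18}$$
By Step 1 and the second line, $H_i\le CL$. Parts (d) and (e) follow. $\square$

### 6.4 Proof of Theorem 3

In this section, constants may depend on $u_0$.

*Time change.* The quantity $E=\int\Phi(u)\,dx$ is positive and conserved, so $P>0$. Log-concavity gives $\phi\le C(1+\Phi)$, so $P\le C$ and the solution is global. Put $\mu=\pi/P$ and $t=\int_0^\tau P$. Then $\partial_tu=F\mu$.

If $t$ stayed bounded as $\tau\to\infty$, then $u$ would converge uniformly to a function with the same value of $E$. Then $P$ would have a positive limit, a contradiction. So $t\to\infty$.

*Condensation.* Redefine $L$ by $\phi(L)L^{d+1}=t^d$, and keep $\epsilon=L/t$. Then
$$c\log t\le L\le Ct^{d/(d+2)},\qquad \Phi(2L)\ge L\phi(L)=\epsilon^{-d}.$$
Define $p_i,\alpha,\eta,\omega$ using $\mu$ in place of $\pi$, and put $q_i=t^{-\kappa_i}\psi_i(b_i)/P$.

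Step 1 of Section 6.3, with $E$ in place of the mass, gives $u\le CL$. Here $\Lambda=0$, so $\operatorname{gap}(\bar\mu_t)\le C\epsilon$ and $\int u\,d\nu$ is nondecreasing. Thus Lemma 4(a) holds and $\omega\to0$.

By log-concavity, $\Phi/\phi$ is nondecreasing where $\phi>0$. Hence $\Phi(u)\le CL\phi(u)$, and $P\ge c/L$. Steps 2 and 3 of Section 6.3 are unchanged through (18). Dividing by $P$ gives Lemma 4(b) and (c) for $\mu$, together with
$$p_i=q_i+O(\omega),\qquad \sum_iH_i=E+O(\omega),\qquad \int W\mu=\sum_ip_iW(z_i)+\frac1{tP}\sum_i\kappa_iH_i+O(\epsilon\omega).\tag{19}$$

*Reference heights.* Define $a_i(t)$ and $P_*(t)$ by
$$t^{-\kappa_i}\psi_i(a_i)=P_*\nu_i,\qquad \sum_iH_i^*=E.$$
By monotonicity and the implicit function theorem, there is a unique solution, and it is $C^1$. Keep $s_i=\psi_i(a_i)/\psi_i'(a_i)$. Convexity and log-concavity give
$$1-b/s_i\le\psi_i(a_i-b)/\psi_i(a_i)\le e^{-b/s_i}\qquad(b\ge0),$$
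and therefore
$$\tfrac12P_*\nu_is_i\le H_i^*\le P_*\nu_is_i.\tag{20}$$

If $a_i>2L$, then $Et^{\kappa_i}\ge\Psi_i(a_i)\ge c(a_i-2L)^{\kappa_i}\epsilon^{-d}$. So $a_i\le CL$ in every case. Since $\psi_i/\psi_i'$ is nondecreasing, $s_i\le CL$. Then (20) gives $P_*\ge c/L$. Consequently $\psi_i(a_i)\ge ct^{d/2}/L\to\infty$. Thus $a_i\to\infty$ and, by saturation, $s_i\to\infty$.

Let $\vartheta=-t\dot P_*/P_*$. Differentiating the defining equations gives
$$\dot a_i=\frac{(\kappa_i-\vartheta)s_i}t,\qquad \sum_i\kappa_iH_i^*=P_*\sum_i(\kappa_i-\vartheta)\nu_is_i.\tag{21}$$
Solving for $\vartheta$ and using (20),
$$\vartheta=\frac{\sum_i\kappa_i(P_*\nu_is_i-H_i^*)}{\sum_iP_*\nu_is_i}\in[0,d/2].$$
In particular $\kappa_i-\vartheta\ge0$. So $a_i$ and $s_i$ are nondecreasing, and $a_i\le Cs_i\log t$.

Since $s_i/\psi_i(a_i)$ is nonincreasing, $0\le\dot s_i\le Cs_i/t$. Thus $P_*$, $s_i$ and $H_i^*$ all have logarithmic derivatives $O(1/t)$, and $\dot\vartheta=O(1/t)$. This gives $|\dot a_i|+t|\ddot a_i|\le C\epsilon$. Lemma 3(d) also holds, because both ends of (16) acquire the same factor $1/L$.

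*Energy.* Define $K$ as before, with $Q_i(b)=t^{-\kappa_i}\psi_i(b)/P_*$. Then (6) holds. Put $\tilde K=\sum_i\nu_i(a_i-u(x_i))$. By (19) and (1),
$$K-\tilde K=\frac{\sum_iH_i-E}{P_*}=O(L\omega),\qquad \frac{d\tilde K}{dt}=\sum_i\nu_i\dot a_i-\int W\mu.$$
Inequality (9) now reads $H_i\ge H_i^*+s_i(Pq_i-P_*\nu_i)$. Multiply it by $\kappa_i-\vartheta\ge0$ and sum. Using (19) and (21),
$$\sum_i\kappa_iH_i=\vartheta\sum_iH_i+\sum_i(\kappa_i-\vartheta)H_i\ge tP\sum_i\dot a_iq_i-C\omega.$$
Since $1/(tP)\le C\epsilon$, substitution in (19) gives (10).

Steps 1 and 3 in the proof of Lemma 5 now apply without change, so $K=o(s)$. By (6), $q_iP/P_*\to\nu_i$. Since $\sum_iq_i\to1$, we get $P/P_*\to1$ and $p_i\to\nu_i$. Hence $\mu\to\nu$. Finally, (20) gives $P_*\le2E/(\nu_is_i)\to0$. $\square$

### 6.5 Proof of Theorem 4

Set $w_{nh}=w^{(n)}$ and interpolate linearly. Let $\pi_t$ be the profile determined by $w_t$, and put $\hat t=h\lfloor t/h\rfloor$. Then $\partial_tw=F\pi_{\hat t}$. Define $\bar\pi_t$, $\alpha$ and $\eta_t$ by averaging $\pi_{\hat\tau}$ in place of $\pi_\tau$. Equations (5) and (17) remain valid, and (3) holds with $\pi_{\hat t}$ in its last term.

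Both $\phi$ and $w\mapsto\Lambda$ are 1-Lipschitz, so $|\pi_t-\pi_{\hat t}|\le C_fh$ pointwise, where $C_f$ denotes a constant depending only on $f$. Therefore
$$\Big|\frac d{dt}\mathcal H(w_t)\Big|=\big|f[\pi_t-\pi_{\hat t},\pi_{\hat t}]\big|\le C_fh\operatorname{vol}\big(\{\pi_t>0\}\cup\{\pi_{\hat t}>0\}\big).\tag{22}$$

First bound the volume by 2. Then (17) gives $\limsup_t\operatorname{gap}(\bar\pi_t)\le2C_fh$. By compactness and R1, we can choose $h_0$, depending only on $f$, so that $\|\eta_t\|_{C^6}$ is eventually below the threshold in Step 2 of Section 6.3.

Since $b_i\le CL=o(t)$, the population in $B_i$ then occupies exactly the set $\{\rho<b_i/t\}$. If this set is nonempty, its volume $v_i$ is comparable to $(b_i/t)^{\kappa_i}$. Its mass is comparable to $b_iv_i\asymp t\,v_i^{1+1/\kappa_i}$. The mass is at most one, so
$$v_i\le Ct^{-\kappa_i/(\kappa_i+1)}\le Ct^{-d/(d+2)}.$$

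For this response function, $L=t^{d/(d+1)}$, and $\psi_i(a)$ is a multiple of $a^{\kappa_i+1}$ for $a>0$. Hence $s\ge ct^{d/(d+2)}$. Returning to (22) and using $d\ge3$,
$$\Big|\frac d{dt}\mathcal H(w_t)\Big|\le Ct^{-d/(d+2)}\le Ct^{-1-\gamma}s,\qquad \mathcal H(w_t)\le Ct^{2/(d+2)}\le CL.$$
The second bound gives Lemma 4. Step 1 of Lemma 5 then gives (8).

In Step 2 of that proof, we now have
$$\frac{d\tilde K}{dt}=\frac d{dt}\mathcal H(w_t)-\int W\pi_{\hat t}\,dx+\frac1t\sum_i\kappa_iH_i^*.$$
Apply Lemma 4(e) and (9) at time $\hat t$. The power functions $H_i^*/t$ and $\dot a_i$ change by $O(\epsilon/t)=O(\epsilon^2)$ during one step. Thus
$$\frac{d\tilde K}{dt}\le-\sum_i\dot a_i\big(p_i(\hat t)-\nu_i\big)+Ct^{-1-\gamma}K^*.$$
Since $p_i(\hat t)-\nu_i=\frac d{dt}(t\alpha_i)$, Step 3 applies and gives $K(t_2)\le K(t_1)+Ct_1^{-\gamma}s(t_2)$. Convergence follows as in Theorem 1. $\square$
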